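# Adaptive *R*-estimation of a spherical location, from fixed to barely detectable signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step *R*-estimators of Ley, Swan, Thiam and Verdebout (2013) for the location of a rotationally symmetric distribution are efficient at an angular function chosen in advance. We construct an estimator with data-driven rank scores that is efficient at all of them. We then let the unknown angular function range over a Sobolev ball and allow its Fisher information to tend to zero. The classical efficiency bound is uniformly attainable if and only if the information dominates an explicit power of the sample size. Below this threshold a different bound applies. We compute it with its exact constant, and the same estimator attains it without knowing the smoothness or the strength of the signal. This holds to within a logarithmic factor of the level at which no estimator beats a random guess.

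## 1. Introduction

Directions recorded in palaeomagnetism, astronomy or animal orientation are points of the unit sphere $\mathcal S^{k-1}$ of $\mathbb R^k$. A standard model gives them a density $x\mapsto f(x'\theta)$, where the location $\theta\in\mathcal S^{k-1}$ is of interest and the angular function $f$ is a nuisance. Inference in this model rests on the following fact about the sign $S_\theta(x):=(x-(x'\theta)\theta)/|x-(x'\theta)\theta|$.

**Lemma 1.1 (Watson, 1983).** *If $X$ has density $f(x'\theta)$, then $S_\theta(X)$ is uniform on the unit sphere of $\theta^\perp$ and independent of $X'\theta$.*

Ley et al. (2013) combined these signs with the ranks of the cosines $X_i'\theta$. Their main result (Proposition 3.2 of that paper) states that the resulting one-step *R*-estimator is asymptotically normal under every fixed increasing $f$, and efficient when its score function matches $f$. The efficiency bound for the squared error is $d^2/(nJ(f))$, where $d:=k-1$ and $J(f)$ is the Fisher information.

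Later work lets the distribution depend on $n$. Paindaveine and Verdebout (2020a,b) treat high concentration and high dimension. Paindaveine and Verdebout (2017) treat weak signals, with angular functions $f(\kappa_nt)$ of fixed shape and $\kappa_n\to0$. To first order such a signal lies in the first spherical harmonic, so that no shape has to be learned.

This paper strengthens the theorem of Ley et al. in two ways. First, a single estimator is efficient at every $f$ (Theorem 3.1). Second, and mainly, this estimator is exactly asymptotically minimax for weak signals of unknown shape (Theorem 3.2). Let $f$ range over the members of a Sobolev ball, of smoothness $\beta>d/2$, that have $J(f)\ge\rho$, and put
$$\rho_n^*:=n^{-\frac{2\beta-2}{2\beta+1}},\qquad \rho_n^\circ:=n^{-\frac{4\beta-4}{4\beta+1}} .$$
For $k\geq3$ we obtain the following picture, with $I_n$ and $C_{\beta,L}$ defined in Section 2.

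| Information | Minimax risk for the axis $\pm\theta$ |
|---|---|
| $\rho_n^*\ll\rho\ll1$ | $\sim d^2/(n\rho)$, the classical bound |
| $\rho\asymp\rho_n^*$ | $\sim d^2/(nI_n(\rho))$, larger by a constant factor |
| $(\log n)^{12}\rho_n^\circ\le\rho\ll\rho_n^*$ | $\sim d^2\big/\big(C_{\beta,L}\,n^2\rho^{(4\beta-1)/(2\beta-2)}\big)$ |
| $\rho\le\rho_n^\circ$ | no better than a random guess |

Several ingredients come from earlier work. Adaptation to a fixed density on the line goes back to Beran (1974) and Stone (1975). We use Beran's idea of estimating the Fourier coefficients of the optimal score from increments of rank statistics.

The closest results are those of Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007) on the shift of a symmetric signal in Gaussian white noise. From them we take the weighted quadratic criterion, its blockwise data-driven weights, and the use of a Gaussian prior on the nuisance in the lower bound. Their signals have information bounded away from zero, so that the unknown shape affects only a second-order term. Here it changes the leading constant, then the rate, and finally consistency. The exponent of $\rho_n^\circ$ and the random-sign priors come from minimax testing (Ingster and Suslina, 2003).

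Section 2 describes the model and gives the lower bound. Section 3 constructs the estimator and states its properties. Section 4 discusses efficiencies and the two thresholds. All proofs are in the Appendix.

## 2. Spherical model and information bounds

Let $k\ge3$ be fixed. Write $\sigma$ for the uniform probability on the sphere and $\mu$ for the law of $x'\theta$ under $\sigma$, whose density is proportional to $(1-t^2)^{(d-2)/2}$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put $Dg(t):=(1-t^2)^{1/2}\dot g(t)$ and $\ell:=\lceil\log n\rceil$.

**Assumption A.** $X_1,\dots,X_n$ are i.i.d. with density $f(x'\theta)$ with respect to $\sigma$. The function $f$ is continuous, positive and nonconstant on $[-1,1]$, locally absolutely continuous on $(-1,1)$, and $J(f):=\int (Df)^2/f\,d\mu<\infty$.

Unlike Ley et al. (2013), we do not require $f$ to be monotone. Let $T_i:=X_i'\theta$ and $S_i:=S_\theta(X_i)$, and let $F$ be the distribution function of $T_i$. The optimal score function is $K_f:=(Df/f)\circ F^{-1}$, and $\int_0^1K_f^2=J(f)$.

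Let $p_0=1,p_1,\dots$ be the orthonormal (Gegenbauer) polynomials of $\mu$, and put $q_j:=p_j/p_j(1)$ and $\lambda_j:=j(j+d-1)$. We use the following standard facts (Szegő, 1975; Dai and Xu, 2013). The functions $\lambda_j^{-1/2}Dp_j$, $j\geq1$, form an orthonormal basis of $L^2(\mu)$, and for $j\ge1$
$$\int p_j(x'\theta)p_l(x'\vartheta)\,d\sigma(x)=\delta_{jl}\,q_j(\theta'\vartheta),\quad p_j(1)^2\le Cj^{d-1},\quad |q_j|\le1,\quad|\dot q_j|\le\dot q_j(1)=\frac{\lambda_j}d. \tag{2.1}$$
Put $f_j:=\langle f,p_j\rangle$ and $\|f\|_{(s)}^2:=\sum_{j\ge1}\lambda_j^sf_j^2$, so that $\|f\|_{(1)}=\|Df\|$.

Fix $\beta>d/2$ and $L>0$. Among the functions of Assumption A, consider
$$\mathcal F(\rho):=\{f:\ \|f\|_{(\beta)}^2\le L,\ \ f\ge1/2,\ \ J(f)\ge\rho\}.$$
For $s\in(d/2,\beta)$ and $\alpha:=(\beta-s)/(\beta-1)$, the Cauchy–Schwarz and Hölder inequalities give
$$\|f-1\|_\infty\le\sum_{j\geq1}|f_j|p_j(1)\le C\|f\|_{(s)}\le C\|Df\|^\alpha\|f\|_{(\beta)}^{1-\alpha}. \tag{2.2}$$
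Within the ball, $\|Df\|\to0$ therefore implies that $f\to1$ uniformly and that $J(f)\sim\|Df\|^2$. In particular, weak signals satisfy $f\ge1/2$ automatically.

The pairs $(\theta,f)$ and $(-\theta,f(-\,\cdot))$ define the same distribution. We therefore assess a sphere-valued estimator over a class $\mathcal G$ by
$$R_n(\check\theta,\mathcal G):=\sup_{\theta}\sup_{f\in\mathcal G}\mathrm E_{\theta,f}\big[1-(\check\theta'\theta)^2\big].$$
The quantity that replaces the Fisher information is
$$I_n(\rho)=I_n(\rho,L):=\inf\Big\{\sum_{j\ge1}\lambda_j\phi(a_j):\ a_j\ge0,\ \sum_j\lambda_ja_j\ge\rho,\ \sum_j\lambda_j^\beta a_j\le L\Big\},\qquad \phi(a):=\frac{na^2}{1+na}.$$
Informally, a harmonic of energy $a_j$ carries information $\lambda_ja_j$, of which only the fraction $na_j/(1+na_j)$ can be used when its coefficient is unknown.

**Proposition 2.1.** *Let $\rho=\rho_n\to0$.*

*(i) $I_n(\rho)\asymp\rho\min\{1,n\rho^{(2\beta+1)/(2\beta-2)}\}$. Multiplying $\rho$ and $L$ by factors $1+O(\eta)$, with $\eta$ small, multiplies $I_n$ by $1+O(\eta)$.*

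*(ii) $I_n(\rho)/\rho\to1$ if and only if $\rho/\rho_n^*\to\infty$.*

*(iii) If $\rho/\rho_n^*\to0$, then*
$$I_n(\rho)\sim C_{\beta,L}\,n\rho^{\frac{4\beta-1}{2\beta-2}},\qquad C_{\beta,L}:=\frac{6(2\beta+1)}{4\beta-1}\Big(\frac3{(4\beta-1)L}\Big)^{\frac3{2\beta-2}}.$$

**Assumption B.** $\rho=\rho_n\to0$ and $\rho\ge(\log n)^{12}\rho_n^\circ$.

Put $m_n:=n^{2/(4\beta+1)}$. Since $I_n$ is nondecreasing in $\rho$ and $(4\beta-1)/(2\beta-2)>2$, part (i) shows that Assumption B implies
$$nI_n(\rho)\ge c\,\ell^{24}m_n^2. \tag{2.3}$$

The lower bound rests on a spherical inequality of van Trees type.

**Lemma 2.1.** *Let $\theta\sim\sigma$. Draw $f$ independently from a prior on smooth densities under which $f$, $1/f$ and $\dot f$ are uniformly bounded, and put $\bar f:=\mathrm E[f\mid T_1,\dots,T_{n-1}]$. Every estimator satisfies*
$$\mathrm E[1-(\check\theta'\theta)^2]\ge\frac{d^2}{n\,\mathrm EJ(\bar f)+2dk}.$$

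**Proposition 2.2.** *Under Assumption B, $\ \inf_{\check\theta}R_n(\check\theta,\mathcal F(\rho))\ge(1-o(1))\,d^2/(nI_n(\rho))$.*

## 3. Rank-based estimation: an adaptive *R*-estimator

Below, "with high probability" means outside an event of probability $O(n^{-5})$. Constants and remainders depend on $f$ only through bounds for $f$, $1/f$ and $\|Df\|$, and through $(\beta,L)$ where these appear. They are thus uniform over $\mathcal F(\rho)$.

### 3.1 The preliminary estimator

The spherical mean cannot serve as a starting point, because $\mathcal F(\rho)$ contains functions with $\mathrm EX_1=0$. We search instead for the axis around which the sample has the most zonal energy.

For a finite set $B$ of positive integers, let $N_B$ be its cardinality, $j_B:=\min B$, $E_B:=\sum_{j\in B}f_j^2$, and
$$U_B(\vartheta):=\frac1{n(n-1)}\sum_{i\ne l}\sum_{j\in B}p_j(X_i'\vartheta)\,p_j(X_l'\vartheta).$$
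Cut the positive integers into consecutive blocks, the block that starts at $j$ ending at $\lceil(1+1/\ell)j\rceil-1$. Then $N_B\ge j_B/\ell$, and $\lambda_j=(1+O(1/\ell))\lambda_{j_B}$ on each block. The blocks with $j_B\le\ell$ are singletons. Let $\mathcal B$ be the set of blocks contained in $[1,(n/\ell)^{1/d}]$; it has $O(\ell^2)$ elements. Put
$$t_B:=\frac{\ell^8\sqrt{N_B}}n,\qquad \Phi_B(y):=\int_{t_B}^{\max(y,t_B)}\frac{nz}{N_B+nz}\,dz .$$
Let $\bar\theta$ be a measurable maximizer of the even function $\vartheta\mapsto\sum_{B\in\mathcal B}\Phi_B(U_B(\vartheta))$, oriented so that $\bar\theta'\sum_iX_i\ge0$. Its accuracy is governed by
$$h_B:=\frac{nE_B}{N_B+nE_B},\qquad\mathcal B_1:=\{B\in\mathcal B:E_B\ge4t_B\},\qquad H:=\sum_{B\in\mathcal B_1}\lambda_{j_B}h_BE_B .$$

**Proposition 3.1.** *Let Assumption A hold and put $\tau:=\arccos|\bar\theta'\theta|$.*

*(i) With high probability, $nH\tau^2\le C\ell^4$.*

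*(ii) If $\|f\|_{(\beta)}^2\le L$ and $nH\ge\ell^{23}m_n^2$, then $\mathrm E\tau^2\le(1+o(1))\,\|f\|_\infty^2\,d^2/(nH)$.*

### 3.2 Rank statistics and estimated scores

Let $R_i(\vartheta)$ be the rank of $X_i'\vartheta$ among $X_1'\vartheta,\dots,X_n'\vartheta$. Up to a factor $n^{1/2}$, the rank-based central sequence of Ley et al. (2013) is
$$\Delta_K(\vartheta):=\frac1n\sum_{i=1}^nK\Big(\frac{R_i(\vartheta)}{n+1}\Big)S_\vartheta(X_i).$$
Let $e_j(u):=\sqrt2\sin(\pi ju)$ and $b_j:=\int_0^1e_jK_f$. Let $\mathcal N$ be a $1/n$-net of the sphere with $O(n^d)$ points. We need asymptotic linearity with a rate.

**Proposition 3.2.** *Under Assumption A, with high probability, uniformly in $\vartheta\in\mathcal N$ and $j\le\ell$,*
$$\Delta_{e_j}(\vartheta)=\frac1n\sum_{i=1}^ne_j(F(T_i))S_i+\frac{b_j}d(\theta-\vartheta)+O\big(\ell^2(|\vartheta-\theta|^2+n^{-1})\big).$$

Let $\tilde\theta$ be a point of $\mathcal N$ nearest to $\bar\theta$. Let $\tilde\theta_+$ be the first point of $\mathcal N$ whose distance from $\tilde\theta$ lies in $[n^{-1/2},2n^{-1/2}]$. Define
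$$\hat b_j:=d\,\frac{(\tilde\theta_+-\tilde\theta)'\{\Delta_{e_j}(\tilde\theta)-\Delta_{e_j}(\tilde\theta_+)\}}{|\tilde\theta_+-\tilde\theta|^2},\qquad\hat K:=\sum_{j\le\ell}\hat b_je_j,\qquad\hat\Gamma:=\sum_{j\le\ell}\hat b_j^2 .$$
Finally, let $\hat V:=\max_\vartheta U_{\{1,\dots,\ell\}}(\vartheta)$ and $\hat w:=\min\{1,(\hat V\log\ell-1)_+\}$. The estimator $\hat\theta$ is the unit vector in the direction of
$$\tilde\theta+\hat w\,\frac d{\hat\Gamma}\,\Delta_{\hat K}(\tilde\theta), \tag{3.1}$$
the second term being zero if $\hat\Gamma=0$. It does not depend on $f$, $\beta$, $L$ or $\rho$.

For fixed $f$ we have $\hat w=1$ with high probability, and (3.1) is a one-step *R*-estimator with an estimated score. For very weak signals, $\hat w$ switches the rank step off, since $\bar\theta$ is then already optimal.

### 3.3 Properties of the estimator

**Theorem 3.1.** *Let $f$ be fixed and satisfy Assumption A, with $\mathrm ET_1>0$ (as holds when $f$ is increasing). Then*
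$$n^{1/2}(\hat\theta-\theta)=\frac d{J(f)}\,n^{-1/2}\sum_{i=1}^nK_f(F(T_i))S_i+o_{L^2}(1).$$
*Hence $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with mean zero and the efficient covariance matrix $\frac{d}{J(f)}(\mathbf I_k-\theta\theta')$. Without the condition $\mathrm ET_1>0$, the same holds for $\operatorname{sign}(\bar\theta'\theta)\,\hat\theta$.*

For $k=2$ and $\mathrm ET_1>0$, the same proof applies if $\bar\theta$ is taken to be the spherical mean and $\hat w:=1$. Indeed, Proposition 3.2 does not use $k\geq3$, and Hoeffding's inequality replaces Proposition 3.1(i).

**Theorem 3.2.** *For every $k\ge3$, $\beta>d/2$, $L>0$ and every sequence $\rho$ satisfying Assumption B,*
$$R_n(\hat\theta,\mathcal F(\rho))\ \sim\ \inf_{\check\theta}R_n(\check\theta,\mathcal F(\rho))\ \sim\ \frac{d^2}{nI_n(\rho)} .$$

## 4. Asymptotic relative efficiencies and thresholds

By Theorem 3.1, the asymptotic relative efficiency of $\hat\theta$ with respect to the *R*-estimator of Ley et al. with score $K$ is
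$$\frac{\int_0^1K^2\int_0^1K_f^2}{\big(\int_0^1KK_f\big)^2}\ge1,$$
with equality only if $K\propto K_f$. The comparison with the spherical mean is obtained by taking $K=(1-(F^{-1})^2)^{1/2}$. Thus $\hat\theta$ matches the spherical mean at every Fisher–von Mises–Langevin distribution and is strictly better at every other fixed $f$. Ley et al. ask whether a parametrically estimated score has this property; we obtain it with a nonparametric one.

The efficiency threshold $\rho_n^*$ is not an artefact of allowing non-monotone angular functions.

**Proposition 4.1.** *Let $\rho\to0$ and $n\rho\to\infty$. Let $\mathcal G$ be either $\mathcal F(\rho)$ or its subclass of strictly increasing functions. An estimator with $R_n(\check\theta,\mathcal G)\le(1+o(1))\,d^2/(n\rho)$ exists if and only if $\rho/\rho_n^*\to\infty$. In that case $\hat\theta$ is one.*

The order of the consistency threshold can be found exactly.

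**Proposition 4.2.** *Put $\rho_n^\dagger:=(n^{-2}\log n)^{(2\beta-2)/(4\beta+1)}$. If $\rho\to0$ and $\rho/\rho_n^\dagger\to\infty$, then $\inf_{\check\theta}R_n(\check\theta,\mathcal F(\rho))\to0$. There is $c_0>0$ such that, if $\rho\le c_0\rho_n^\dagger$, then*
$$\liminf_n\ \inf_{\check\theta}R_n(\check\theta,\mathcal F(\rho))\ge1-1/k,$$
*which is the risk of a uniformly random guess.*

As an example, take $k=3$ and $\beta=2$. The classical bound $4/(n\rho)$ is attained exactly when $\rho\gg n^{-2/5}$. Below that level the minimax risk is of order $n^{-2}\rho^{-7/2}$. It is still $o(n^{-4/9})$ at $\rho=(\log n)^{12}n^{-4/9}$, but it is at least $2/3-o(1)$ at $\rho=n^{-4/9}$.

We do not determine the exact risk in the logarithmic window between $\rho_n^\dagger$ and Assumption B. The logarithmic constants in the estimator were chosen to simplify the proofs and are not tuned for moderate samples.

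## Appendix: Proofs

We write $O^*(x)$ for $O(\ell^Cx)$, and $\nabla$ for the spherical gradient. We often use Bernstein's polynomial inequality: a polynomial of degree $r$ that is bounded by 1 on the sphere has derivative at most $r$ along unit-speed great circles.

**Proof of Proposition 2.1.** Put $m:=\rho^{-1/(2\beta-2)}\to\infty$ and $\Lambda(x):=\sum_{j\le x}\lambda_j$, which is of order $x^3$. The function $\phi$ is increasing and convex.

For small $c$, the sequence $a_j=\rho/\Lambda(cm)$, $j\le cm$, is feasible. Conversely, for $\eta\in(0,1)$, every feasible sequence has $\sum_{j\le C_\eta m}\lambda_ja_j\ge(1-\eta)\rho$, by the Sobolev constraint. With Jensen's inequality, these facts give
$$\frac{n(1-\eta)^2\rho^2}{\Lambda(C_\eta m)+n\rho}\le I_n(\rho)\le\frac{n\rho^2}{\Lambda(cm)+n\rho}.$$
Since $n\rho/m^3=(\rho/\rho_n^*)^{(2\beta+1)/(2\beta-2)}$, this proves (ii) and the order in (i), uniformly for $L$ in compact subsets of $(0,\infty)$.

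The value $I_n(\rho,L)$ is jointly convex, nondecreasing in $\rho$ and nonincreasing in $L$. For $\eta\le1/2$, therefore,
$$I_n((1+\eta)\rho,(1-\eta)L)\le(1-2\eta)I_n(\rho,L)+2\eta I_n(3\rho/2,L/2)\le(1+C\eta)I_n(\rho,L).$$
Applying this also at the base point $((1-\eta)\rho,(1+\eta)L)$, with $2\eta$ in place of $\eta$, completes (i).

For (iii), let $s:=2\beta-2$ and $a_j^*:=a(1-(j/M)^s)_+$, where
$$M^s=\frac{(2s+3)L}{3\rho},\qquad a=\frac{3(s+3)\rho}{sM^3}.$$
Riemann sums give $\sum\lambda_ja_j^*\sim\rho$, $\sum\lambda_j^\beta a_j^*\sim L$ and
$$n\sum_j\lambda_j(a_j^*)^2\sim I^*:=\frac{2s}{2s+3}\,na\rho=C_{\beta,L}\,n\rho^{\frac{4\beta-1}{2\beta-2}}.$$
Since $\phi(x)\le nx^2$, part (i) yields $I_n\le(1+o(1))I^*$.

Conversely, $\phi(x)=\max_g\{(2g-g^2)x-g^2/n\}$. Take $g_j:=na_j^*$, and note that $na(1-\lambda_j^{\beta-1}M^{-s})\le g_j\le na\to0$. Every feasible sequence then has
$$\sum_j\lambda_j\phi(a_j)\ge(2-na)\,na\,(\rho-LM^{-s})-n\sum_j\lambda_j(a_j^*)^2=(1+o(1))I^*.\qquad\square$$

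**Proof of Lemma 2.1.** For fixed data, the tangent field $W(\theta):=(\check\theta'\theta)(\check\theta-(\check\theta'\theta)\theta)$ has divergence $k(1-(\check\theta'\theta)^2)-d$, and $|W|^2\le1-(\check\theta'\theta)^2$. The gradient of the log-likelihood in $\theta$ is $Z:=\sum_i(Df/f)(T_i)S_i$. If $R$ denotes the Bayes risk, integration by parts on the sphere gives
$$d-kR=\mathrm E[W'Z]=\mathrm E\big[W'\,\mathrm E(Z\mid\theta,X_1,\dots,X_n)\big].$$

By Lemma 1.1, $(f,T_1,\dots,T_n)$ is independent of $(\theta,S_1,\dots,S_n)$. The conditional expectation is therefore $\sum_i\mathrm E[(Df/f)(T_i)\mid T_1,\dots,T_n]\,S_i$, a sum of $n$ orthogonal terms with equal second moments. By Bayes' formula the $n$th coefficient is $(D\bar f/\bar f)(T_n)$, and $T_n$ has $\mu$-density $\bar f$ given $T_1,\dots,T_{n-1}$. The sum thus has second moment $n\mathrm EJ(\bar f)$. By Cauchy–Schwarz, $d^2-2dkR\le(d-kR)^2\le R\,n\mathrm EJ(\bar f)$. $\square$

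**Proof of Proposition 2.2.** Fix a small $\eta>0$. By passing to subsequences, we may assume that $\rho/\rho_n^*$ either tends to infinity or is bounded. In the first case $I_n\sim\rho$, and it suffices to apply Lemma 2.1 to the single function $1+ap_1$ with $\lambda_1a^2=(1+\eta)\rho$.

In the second case, put $m:=\rho^{-1/(2\beta-2)}\le m_n$. Take a near-minimizer for $I_n((1+3\eta)\rho,(1-3\eta)L)$, scale it down until the first constraint is an equality, and set it to zero beyond $C_\eta m$. By Proposition 2.1(i), the resulting sequence satisfies
$$(1+2\eta)\rho\le\sum\lambda_ja_j\le2\rho,\qquad\sum\lambda_j^\beta a_j\le(1-3\eta)L,\qquad\sum\lambda_j\phi(a_j)\le(1+C\eta)I_n(\rho).$$
Call $j$ *heavy* if $\lambda_ja_j>\rho\ell^{-6}$. There are at most $2\ell^6$ heavy indices.

Let $f:=1+\sum f_jp_j$, where $f_j:=\sqrt{a_j}$ for heavy $j$ and $f_j:=\sqrt{a_j}\,\xi_j$ otherwise. The $\xi_j$ are i.i.d. with density proportional to $e^{-z^2/2}\chi(z/\ell)^2$, where $\chi$ is a smooth even cutoff, equal to 1 on $[-\frac12,\frac12]$ and supported on $[-1,1]$. Their variance and Fisher information are $1+O(n^{-10})$.

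By (2.2), $\|f-1\|_\infty\le C\ell\rho^{\alpha/2}\to0$ surely. Non-heavy indices have $\lambda_ja_j\le\rho\ell^{-6}$ and $\lambda_j^\beta a_j\le C_\eta\ell^{-6}$, and $\xi_j^2\le\ell^2$. By Hoeffding's inequality, $\|Df\|^2\ge(1+\eta)\rho$ and $\|f\|^2_{(\beta)}\le L$ outside a set of prior probability $O(e^{-c_\eta\ell^2})$. Outside that set, $f\in\mathcal F(\rho)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of a real parameter below by the inverse of the sum of the prior information and the expected sample information. Apply it to a non-heavy $f_j$, given the other coefficients. One observation has information $\int p_j^2/f\,d\mu=1+o(1)$. Hence, uniformly in such $j$,
$$\mathrm E\bar f_j^{\,2}=\mathrm Ef_j^2-\mathrm E(f_j-\bar f_j)^2\le a_j\Big(1-\frac1{1+(1+o(1))na_j}+O(n^{-10})\Big)=(1+o(1))\phi(a_j)+O(n^{-10}a_j).$$
For heavy $j$ we have $\bar f_j^{\,2}=a_j\le\phi(a_j)+1/n$. Since $\bar f\to1$ uniformly,
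$$\mathrm EJ(\bar f)\le(1+o(1))\sum\lambda_j\phi(a_j)+C_\eta\ell^6m_n^2/n\le(1+C\eta+o(1))I_n(\rho),$$
by (2.3). The minimax risk is at least the Bayes risk minus $O(e^{-c_\eta\ell^2})$. Apply Lemma 2.1 and let $\eta\to0$. $\square$

The proof of Proposition 3.1 needs two lemmas. The first is where $k\geq3$ is essential.

**Lemma A.1.** *For $j\geq1$ and $0\le\tau\le\pi/2$, both $q_j(\cos\tau)$ and $d\,\dot q_j(\cos\tau)/\lambda_j$ lie in $[1-j^2\tau^2/2,1]$. Moreover, $1-q_j(\cos\tau)^2\asymp\min(1,j^2\tau^2)$.*

*Proof.* Both functions are even trigonometric polynomials of degree at most $j$, bounded by 1 and equal to 1 at zero. Bernstein's polynomial inequality gives the first claim, and the upper bound in the second follows.

For the lower bound, $y(\tau):=q_j(\cos\tau)$ solves $\ddot y+(d-1)\cot\tau\,\dot y+\lambda_jy=0$. So $\mathcal E:=y^2+\dot y^2/\lambda_j$ satisfies $\mathcal E(0)=1$ and $\dot{\mathcal E}=-2(d-1)\cot\tau\,\dot y^2/\lambda_j\le0$. For $\tau\le1/j$, the first claim gives $|\dot y|\ge\lambda_j\sin\tau/(2d)$, and hence $\dot{\mathcal E}\le-cj^2\tau$. Therefore $1-y^2\ge1-\mathcal E\ge c\min(1,j^2\tau^2)$. $\square$

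By (2.1), $U_B(\vartheta)$ has expectation $Q_B(\vartheta):=\sum_{j\in B}f_j^2q_j(\theta'\vartheta)^2$. Put $Z_B:=U_B-Q_B$.

**Lemma A.2.** *If $B\subset[1,(n/\ell)^{1/d}]$, then with probability $1-O(n^{-6})$,*
$$\sup_\vartheta|Z_B(\vartheta)|\le\zeta_B:=\frac Cn\Big(\sqrt{\ell N_B}+\ell+\sqrt{\ell nE_B}\Big).$$

*Proof.* Fix $\vartheta$. The vector $(p_j(X_i'\vartheta))_{j\in B}$ has a mean $v$ with $|v|^2\le E_B$. By (2.1), its centred version $Y_i$ has covariance at most $\|f\|_\infty$ times the identity, and $|Y_i|^2\le Cn/\ell$. We have
$$Z_B(\vartheta)=\frac2n\sum_iv'Y_i+\frac1{n(n-1)}\sum_{i\ne l}Y_i'Y_l .$$
Let $x:=C_1\ell$. By Bernstein's probability inequality, the first term is $O(\sqrt{\ell E_B/n})$ with probability at least $1-2e^{-x}$.

For the second term we use the inequality of Giné, Latała and Zinn (2000). For a bounded, symmetric, degenerate kernel $g$, with probability at least $1-Ce^{-x}$,
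$$\Big|\sum_{i\ne l}g(Y_i,Y_l)\Big|\le C\Big\{n\sqrt{x\,\mathrm Eg^2}+nx\|g\|_{\rm op}+x^{3/2}\big(n\sup_y\mathrm Eg(y,Y_1)^2\big)^{1/2}+x^2\|g\|_\infty\Big\},$$
where $\|g\|_{\rm op}$ is the norm of the associated integral operator on $L^2$. For $g(y,z)=y'z$ we have $\mathrm Eg^2\le CN_B$ and $\|g\|_{\rm op}\le C$, while $\sup_y\mathrm Eg(y,Y_1)^2$ and $\|g\|_\infty$ are at most $Cn/\ell$. This gives the stated bound at $\vartheta$.

Finally, $Z_B$ is a polynomial of degree at most $2n$. Its supremum is thus at most twice its maximum over a geodesic $1/(4n)$-net. Take $C_1$ large and apply a union bound. $\square$

**Proof of Proposition 3.1.** Work on the event of Lemma A.2 for all $B\in\mathcal B$. Since the criterion is even, we may assume $\bar\theta'\theta\ge0$. Put
$$u_B^2:=nh_BE_B=\frac{(nE_B)^2}{N_B+nE_B},\qquad y_B:=\min(1,j_B\tau).$$
Then $\zeta_B\le C\ell(N_B+nE_B)^{1/2}/n$, which equals $C\ell E_B/u_B$ when $E_B>0$. It follows that:

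- if $E_B\le t_B/2$, then $\zeta_B=o(t_B)$;
- if $E_B\ge t_B/2$, then $u_B^2\ge c\ell^8$ and $\zeta_B\le C\ell^{-3}E_B$;
- if $E_B\le4t_B$, then $u_B\le4\ell^8$.

Let $\mathcal A:=\{B\in\mathcal B:U_B(\bar\theta)\ge t_B\}$. Let $\hat h_B$ be the right derivative of the convex function $\Phi_B$ at $U_B(\bar\theta)$; it vanishes off $\mathcal A$. Since $Q_B\le E_B$, every $B\in\mathcal A$ has $E_B\ge t_B/2$ and $t_B\le U_B(\bar\theta)\le2E_B$. Consequently $\hat h_B\le2h_B$ and $n\hat h_BE_B\ge c\ell^8$ on $\mathcal A$.

*Part (i).* Lemma A.1 gives $Q_B(\theta)-Q_B(\bar\theta)\asymp E_By_B^2$. The polynomial $Z_B$ has degree at most $4j_B$, so $|Z_B(\bar\theta)-Z_B(\theta)|\le Cy_B\zeta_B$. For $B\in\mathcal A$, convexity therefore gives
$$n\{\Phi_B(U_B(\bar\theta))-\Phi_B(U_B(\theta))\}\le n\hat h_B(-2cE_By_B^2+Cy_B\zeta_B)\le-c\,n\hat h_BE_By_B^2+C\ell^2,$$
where we used $n\hat h_B\zeta_B^2/E_B\le C\ell^2$. Since $\bar\theta$ is a maximizer and there are $O(\ell^2)$ blocks,
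$$\sum_{B\in\mathcal A}n\hat h_BE_By_B^2+\sum_{B\in\mathcal B\setminus\mathcal A}n\Phi_B(U_B(\theta))\le C\ell^4. \tag{A.1}$$

If $B\in\mathcal B_1$, then $U_B(\theta)\ge2t_B$, so that $n\Phi_B(U_B(\theta))\ge\ell^8/2$. Thus $\mathcal B_1\subset\mathcal A$. For $B\in\mathcal A$, (A.1) gives $y_B^2\le C\ell^{-4}$. Hence
$$y_B=j_B\tau,\qquad U_B(\bar\theta)=(1+O(\ell^{-3}))E_B,\qquad\hat h_B=(1+O(\ell^{-3}))h_B. \tag{A.2}$$
Substituting (A.2) into (A.1) proves (i).

*Part (ii).* By convexity, $\bar\theta$ also maximizes $\vartheta\mapsto\sum_{\mathcal A}\hat h_BU_B(\vartheta)$ with the weights held fixed. Therefore $\sum_{\mathcal A}\hat h_B\nabla U_B(\bar\theta)=0$. For $B\in\mathcal A$, Lemma A.1 and Bernstein's polynomial inequality give
$$\nabla Q_B(\bar\theta)=\frac{2+o(1)}d\,\lambda_{j_B}E_B\,(\theta-\bar\theta\cos\tau),\qquad|\nabla Z_B(\bar\theta)-\nabla Z_B(\theta)|\le Cj_B^2\zeta_B\tau=o(\lambda_{j_B}E_B\tau).$$
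Also $\nabla Q_B(\theta)=0$, and $|\theta-\bar\theta\cos\tau|=\sin\tau\sim\tau$ by (i). It follows that
$$\frac{2-o(1)}d\,H\tau\le\Big|\sum_{B\in\mathcal A}\hat h_B\nabla U_B(\theta)\Big|. \tag{A.3}$$

We compare the right side with $Y:=\sum_{\mathcal B_1}h_B\nabla U_B(\theta)$, whose weights are deterministic. Note that $h_B|\nabla U_B(\theta)|\le Ch_Bj_B\zeta_B\le C\ell j_Bu_B/n$. For $B\in\mathcal A$ we have $\ell^7j_B^{1/2}/(2n)\le E_B\le Lj_B^{-2\beta}$, and so $j_B\le m_n$. By (A.2) and Cauchy–Schwarz, the sum in (A.3) differs from $Y$ by at most
$$\frac{C}{\ell^2n}\sum_{\mathcal B_1}j_Bu_B+\frac{C\ell}n\sum_{\mathcal A\setminus\mathcal B_1}j_Bu_B\le\frac C\ell\sqrt{\frac Hn}+\frac{C\ell^{11}m_n}n=o\Big(\sqrt{\frac Hn}\Big). \tag{A.4}$$

Let $g_j:=h_B$ if $j\in B\in\mathcal B_1$, and $g_j:=0$ otherwise. Then
$$Y=\frac2n\sum_i\psi_i(T_i)S_i,\qquad\psi_i:=\sum_jg_j\Big(\frac1{n-1}\sum_{l\ne i}p_j(T_l)\Big)Dp_j .$$
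The terms are orthogonal by Lemma 1.1. Using $h_B(E_B+N_B/n)=E_B$, we obtain
$$\mathrm E|Y|^2\le\frac{4\|f\|_\infty}n\sum_j\lambda_jg_j^2\Big(f_j^2+\frac{\|f\|_\infty}{n-1}\Big)\le(4+o(1))\|f\|_\infty^2\frac Hn .$$
Together with (A.3) and (A.4), this proves (ii). The exceptional event contributes $O(n^{-5})$, which is negligible because $H\le L$. $\square$

**Proof of Proposition 3.2.** Fix $\vartheta$ at geodesic distance $\tau$ from $\theta$, and put $W(x,\vartheta):=e_j(F(x'\vartheta))S_\vartheta(x)$. Steps 1 and 2 hold outside events of probability $O(n^{-d-6})$, which allows a union bound over $\vartheta$ and $j$.

*Step 1: removing the ranks.* Suppose first that the true location is $\vartheta$, and let $z\geq1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|R_i(\vartheta)/(n+1)-F(X_i'\vartheta)|\le C\sqrt{z/n}$ with probability at least $1-2e^{-z}$. The function $e_j$ is $C\ell$-Lipschitz. Hoeffding's inequality for the signs, given the cosines, then shows that
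$$\Big|\Delta_{e_j}(\vartheta)-\frac1n\sum_iW(X_i,\vartheta)\Big|\le\frac{C\ell z}n \tag{A.5}$$
with probability at least $1-Ce^{-z}$.

The $\chi^2$-divergence between the laws of one observation under $\theta$ and under $\vartheta$ is at most $\tau^2\|Df\|^2/\min f$. By Cauchy–Schwarz, (A.5) therefore fails under $\theta$ with probability at most $(Ce^{Cn\tau^2-z})^{1/2}$. Take $z=C_1(n\tau^2+\ell)$ with $C_1$ large.

*Step 2: the fluctuation.* The map $a\mapsto e_j(F(\cos a))$ is $C\ell$-Lipschitz and vanishes at $0$ and $\pi$. The sign $S_\vartheta(x)$ has derivative in $\vartheta$ at most $2/\sin a$, where $\cos a=x'\vartheta$. So $W(x,\cdot)$ is $C\ell$-Lipschitz. By Hoeffding's inequality, $n^{-1}\sum_i\{W(X_i,\vartheta)-W(X_i,\theta)\}$ is within $C\ell\tau\sqrt{\ell/n}$ of its mean, which is $\mathrm EW(X_1,\vartheta)$.

*Step 3: the mean.* Let $\vartheta_s$, $0\le s\le\tau$, be the geodesic from $\theta$ to $\vartheta$. Since $W(\cdot,\vartheta)$ is centred when the location is $\vartheta$,
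$$\mathrm EW(X_1,\vartheta)=-\int_0^\tau\!\!\int W(x,\vartheta)\,Df(x'\vartheta_s)\,S_{\vartheta_s}(x)'\dot\vartheta_s\,d\sigma(x)\,ds .$$
Replacing $W(x,\vartheta)$ by $W(x,\vartheta_s)$ costs $O(\ell\tau^2)$. The inner integral then equals $b_j\dot\vartheta_s/d$, by Lemma 1.1. The mean is therefore $b_j(\theta-\vartheta)/d+O(\ell\tau^2)$. $\square$

**An expansion of $\hat\theta$.** Put
$$V:=\sum_{1\le j\le\ell}f_j^2,\quad w:=\min\{1,(V\log\ell-1)_+\},\quad K^*:=\sum_{j\le\ell}b_je_j,\quad\Gamma:=\sum_{j\le\ell}b_j^2,\quad\epsilon:=\operatorname{sign}(\bar\theta'\theta).$$
By Lemma A.2, with high probability $\hat V-V$ and $\hat w-w$ are $O^*(n^{-1/2})$. In particular, if $V<1/(2\log\ell)$, then $\hat\theta=\tilde\theta$ with high probability.

Suppose instead that $V\ge1/(2\log\ell)$ and $\Gamma\ge1/\ell$. We claim that, with high probability,
$$\epsilon\hat\theta-\theta=(1-w)(\epsilon\bar\theta-\theta)+w\,\Xi+O^*(n^{-1}),\qquad\Xi:=\frac d{n\Gamma}\sum_iK^*(F(T_i))S_i . \tag{A.6}$$
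Note that $\mathrm E|\Xi|^2=d^2/(n\Gamma)$.

Some singleton block has $f_j^2\ge\ell^{-2}$, so $H\ge c\ell^{-2}$. Proposition 3.1(i) then gives $|\epsilon\bar\theta-\theta|=O^*(n^{-1/2})$.

On $\{\epsilon=1\}$, Proposition 3.2 applies at $\tilde\theta$ and $\tilde\theta_+$ with remainder $O^*(n^{-1})$. It gives $\hat b_j=b_j+O^*(n^{-1/2})$ and $\Delta_{e_j}(\tilde\theta)=O^*(n^{-1/2})$, the latter with the help of Hoeffding's inequality. Hence the second term of (3.1) equals $w(\Xi+\theta-\tilde\theta)+O^*(n^{-1})$. That term is orthogonal to $\tilde\theta$ and has length $O^*(n^{-1/2})$, so normalization changes (3.1) by $O^*(n^{-1})$.

On $\{\epsilon=-1\}$, use the representation $(-\theta,f(-\,\cdot))$ of the same distribution. This replaces $F(T_i)$ by $1-F(T_i)$ and $K_f(u)$ by $-K_f(1-u)$. It leaves $\Gamma$ unchanged and turns $\Xi$ into $-\Xi$. This proves (A.6).

**Proof of Theorem 3.1.** Here $V\to\|f-1\|^2>0$, so $w=1$ for large $n$. By Parseval's identity, $K^*\to K_f$ in $L^2(0,1)$ and $\Gamma\to J(f)>0$. The expansion of $\epsilon\hat\theta$ follows from (A.6). The exceptional event is negligible in $L^2$ because $|\Xi|=O^*(1)$ surely.

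If $\mathrm ET_1>0$, Hoeffding's inequality for $\sum_iX_i$ shows that $\epsilon=1$ with high probability. The central limit theorem and $\mathrm ES_1S_1'=(\mathbf I_k-\theta\theta')/d$ give the limit law. $\square$

**Proof of Theorem 3.2.** By Proposition 2.2, only the upper bound remains. It suffices to bound $\mathrm E|\epsilon\hat\theta-\theta|^2$ along an arbitrary sequence $f\in\mathcal F(\rho_n)$. We may assume that $\|Df\|$ either tends to zero or stays bounded away from zero.

*Step 1: the preliminary estimator.* We show that
$$\mathrm E|\epsilon\bar\theta-\theta|^2\le(1+o(1))\,d^2/(nI_n(\rho)). \tag{A.7}$$
If $\|Df\|\ge c$, the Sobolev constraint gives $f_j^2\ge c'$ for some bounded $j$. Then $H\ge c''$, and Proposition 3.1(ii) gives a risk $O(1/n)$. This suffices, because $I_n(\rho)\le\rho\to0$.

If $\|Df\|\to0$, then $\|f\|_\infty\to1$ and $\|Df\|^2\ge(1-o(1))\rho$, by (2.2). Put $a_j:=E_B/N_B$ for $j\in B$, over all blocks. Then
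$$\sum\lambda_ja_j\ge(1-o(1))\rho,\qquad\sum\lambda_j^\beta a_j\le(1+o(1))L,\qquad\sum_{j\in B}\phi(a_j)=h_BE_B.$$
By Proposition 2.1(i), the sum of $\lambda_{j_B}h_BE_B$ over all blocks is at least $(1-o(1))I_n(\rho)$.

It remains to discard the blocks outside $\mathcal B_1$. Those with $j_B\le m_n$ belong to $\mathcal B$, since $\beta>d/2$. They have $u_B\le4\ell^8$ and contribute at most $C\ell^{18}m_n^2/n$. Those with $j_B>m_n$ contribute at most
$$C\ell n\sum_{j_B>m_n}j_BE_B^2\le C\ell n\,m_n^{1-4\beta}=C\ell m_n^2/n .$$
By (2.3), $H\ge(1-o(1))I_n(\rho)$ and $nH\geq\ell^{23}m_n^2$. Proposition 3.1(ii) now gives (A.7). Since $|\tilde\theta-\bar\theta|\le1/n$, this settles the case $V<1/(2\log\ell)$.

*Step 2: the rank step.* Let $V\ge1/(2\log\ell)$, so that also $\|Df\|^2\ge1/(2\log\ell)$. Put
$$r:=\lfloor\ell^{1/(4d)}\rfloor,\qquad\psi:=\sum_{1\le j\le r}f_jDp_j,\qquad K:=\psi\circ F^{-1}.$$
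Then $\|\psi\|^2\ge\|Df\|^2-Lr^{2-2\beta}=(1-o(1))\|Df\|^2$. Moreover $\int_0^1KK_f=\|\psi\|^2$ and $\int_0^1K^2\le\|f\|_\infty\|\psi\|^2$.

By (2.2) and Bernstein's polynomial inequality, $a\mapsto\psi(\cos a)$ is $Cr^2$-Lipschitz. An interval of angles of length $h$ has probability at least $ch^d$, so $\arccos F^{-1}$ is Hölder of order $1/d$. Also $K(0)=K(1)=0$. Jackson's theorem, applied to the odd periodic extension of $K$, shows that $K$ is within $Cr^2\ell^{-1/d}\le C\ell^{-1/(2d)}$ of the span of $e_1,\dots,e_\ell$. Consequently,
$$\Big(\Gamma\int_0^1K^2\Big)^{1/2}\ge\int_0^1KK^*\ge\|\psi\|^2-C\ell^{-1/(2d)},\qquad\text{and so}\qquad\Gamma\ge(1-o(1))\frac{\|Df\|^2}{\|f\|_\infty}.$$
In both cases of Step 1, this gives $\Gamma\ge1/\ell$ and $\Gamma\ge(1-o(1))\rho\ge(1-o(1))I_n(\rho)$. Thus (A.6) applies, and $\mathrm E|\Xi|^2$ satisfies the bound in (A.7). Since $w\in[0,1]$ is deterministic, Minkowski's inequality completes the proof. $\square$

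**Proof of Proposition 4.1.** Sufficiency follows from Theorem 3.2 and Proposition 2.1(ii). For necessity, pass to a subsequence on which $\rho/\rho_n^*$ is bounded. With $m:=\lceil\rho^{-1/(2\beta-2)}\rceil$, we then have $n\rho\le Cm^3$.

Let $v\neq0$ be smooth, supported in $(0,1)$, with $\int v=0$, and let $g$ be the Lebesgue density of $\mu$. For $0\le i<m$ put $v_i(t):=v(2mt-i)/(mg(t))$. With independent random signs $\xi_i$ and a small fixed $\delta>0$, define
$$f(t):=1+a\Big(t+\delta\sum_i\xi_iv_i(t)\Big).$$
Let $A_1:=\|Dt\|^2$ and $A_2:=\delta^2\sum_i\|Dv_i\|^2\asymp\delta^2$. Choose $a>0$ so that $a^2(A_1+A_2)=(1+\eta)\rho$.

For small $\delta$, the function $f$ is strictly increasing. We have $\|\sum\xi_iv_i\|_{(s)}\le C_sm^{s-1}$ for even integers $s\geq0$, by repeated application of the operator $(1-t^2)\partial_t^2-d\,t\,\partial_t$, whose eigenvalues are $-\lambda_j$. Hölder's inequality extends this to $s=\beta$. So $\|f\|^2_{(\beta)}\le L$ for small $\delta$ and large $n$. Since $\langle Dt,Dv_i\rangle=d\langle t,v_i\rangle=O(m^{-2})$, we also get $J(f)\sim(1+\eta)\rho$. Thus $f\in\mathcal G$.

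Flipping one sign changes the law of $T_1$ by at most $C\delta^2\rho m^{-3}\le C\delta^2/n$ in $\chi^2$-divergence. For small $\delta$, it therefore changes the law of $(T_1,\dots,T_{n-1})$ by at most $1/2$ in total variation. Hence $\mathrm E\big[\mathrm E(\xi_i\mid T_1,\dots,T_{n-1})^2\big]\le1/2$, and
$$\mathrm EJ(\bar f)\le(1+o(1))\,a^2(A_1+A_2/2)\le(1-c)\rho$$
when $\eta$ is small compared with $\delta^2$. Lemma 2.1 and $n\rho\to\infty$ give the conclusion. $\square$

**Proof of Proposition 4.2.** The classes $\mathcal F(\rho)$ shrink as $\rho$ grows. For the first claim we may thus assume $\rho\le\ell\rho_n^\dagger$. Take $m:=\lceil(4L/\rho)^{1/(2\beta-2)}\rceil$ and $B:=\{1,\dots,m\}$, so that $\ell\le m\le(n/\ell)^{1/d}$.

On $\mathcal F(\rho)$ we have $\|Df\|^2\ge\rho/2$, hence $E_B\ge\rho/(4\lambda_m)$. It follows that $nE_B/\sqrt{m\ell}\to\infty$ and $\zeta_B=o(E_B)$, uniformly. By Lemmas A.1 and A.2, with high probability the axial angle $\tau$ between $\theta$ and a maximizer of $U_B$ satisfies $cE_B\tau^2\le2\zeta_B$. This proves the first claim.

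For the second claim we may take $\rho=c_0\rho_n^\dagger$. Let $\theta\sim\sigma$ and
$$f:=1+a\sum_{m<j\le2m}\xi_jp_j,$$
where the $\xi_j$ are independent random signs, $m:=\lfloor c\rho^{-1/(2\beta-2)}\rfloor$, and $a$ is chosen so that $\|Df\|^2=2\rho$. For small $c$, (2.2) shows that $f\in\mathcal F(\rho)$. Also $n^2a^4m\le\delta\log n$, where $\delta\to0$ as $c_0\to0$.

Let $M_\theta$ be the likelihood ratio of the sample with respect to $\sigma^{\otimes n}$, averaged over the signs, and let $\mathrm E_0$ denote expectation under $\sigma^{\otimes n}$. By (2.1), Jensen's inequality and $\cosh x\le e^{x^2/2}$,
$$1\le\mathrm E_0M_\theta M_\vartheta=\mathrm E\Big(1+a^2\sum_j\xi_jq_j(\theta'\vartheta)\Big)^n\le\exp\Big(\delta\log n\max_{m<j\le2m}q_j(\theta'\vartheta)^2\Big).$$
We use the bound $|q_j(\cos\tau)|\le C(j\sin\tau)^{-(d-1)/2}$ (Szegő, 1975, Theorem 7.32.2), with $\cos\tau=\theta'\vartheta$. Where $\sin\tau\ge m^{-1/2}$, the right side is $1+o(1)$. The remaining pairs have measure $O(m^{-d/2})$, and there it is at most $n^\delta$. Since $m\ge n^{1/(4\beta+1)}$ for large $n$, a small $c_0$ gives
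$$\iint(\mathrm E_0M_\theta M_\vartheta-1)\,d\sigma(\theta)\,d\sigma(\vartheta)\to0.$$
The integrand is nonnegative. Hence $\int g(\theta)M_\theta\,d\sigma(\theta)\to0$ in $L^2(\sigma^{\otimes n})$ for every bounded $g$ with $\int g\,d\sigma=0$. Applying this to the entries of $\theta\theta'-\mathbf I_k/k$ shows that $\mathrm E(\check\theta'\theta)^2\to1/k$, uniformly over all estimators. $\square$
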